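\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\P{\Pr}

\begin{document}

\title{The Throughput of Long Cascades of Rayleigh Fading Channels with Finite Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The network calculus for multi-hop fading channels assumes unlimited buffers
and estimates traffic loss from the tail of the end-to-end backlog. We ask how
much traffic a long cascade actually delivers when each node stores at most $b$
bits and drops the excess. We consider fluid traffic in slotted time, without
feedback between nodes. The $N$ channels have Rayleigh or Rician fading,
independent across nodes and slots, with parameters in a fixed compact range.
We prove that, for fixed $b$ and $N\to\infty$, every stationary ergodic source
with a positive finite rate has throughput $(1+o(1))\,b/\ln N$ bits per slot.
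The leading term does not depend on the signal-to-noise ratios, the bandwidths,
or the source. We also show that a source with constant rate $\beta b/\ln N$,
$0<\beta<1$, loses a fraction $N^{1-1/\beta+o(1)}$ of its traffic. By
comparison, the end-to-end backlog can certify small losses only for rates
$O(N^{-1/2})$.
\end{abstract}

\section{Introduction}

A relay in a wireless network has finite memory. When its outgoing channel
fades, data accumulates and is eventually discarded. On a path with many relays
the losses add up, and they are not independent, since every channel reshapes
the traffic seen by all later nodes. In this paper we determine the rate that
survives a long path.

We use the model of Al-Zubaidy, Liebeherr, and Burchard \cite{ALB}. Fluid
traffic crosses $N$ queues in tandem. In each time slot a link can carry
$W\ln(1+\gamma)$ bits, where $\gamma$ is its instantaneous signal-to-noise
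ratio (SNR) and $W$ is proportional to its bandwidth. The $(\min,\times)$
calculus of \cite{ALB} bounds the total backlog $B_{\rm net}$ of such a cascade
when buffers are infinite. As the calculus does not locate the backlog, the
numerical study in \cite{ALB} gives every node a buffer of size $b$ and takes
$\P(B_{\rm net}>b)$ as an estimate of the loss probability.

We analyze the network in which the data is in fact dropped. Its input-output
map is no longer a convolution, so the concatenation of servers does not apply.
Nor can the nodes be treated in isolation. We will see that at a small constant
rate $\rho$, the first node overflows with probability at most
$2\rho^{\,b/(2\rho)}$, while nodes deep in the network lose traffic at an
average rate of roughly $e^{-b/\rho}$, which is far larger.

Our main result, Theorem~\ref{thm:main}, concerns independent Rayleigh or
Rician channels that are i.i.d.\ in time, with parameters that may vary from hop
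to hop within a compact range. For a fixed buffer size and a fixed stationary
ergodic source of positive finite rate, the throughput $r_N$ satisfies
\begin{equation}\label{eq:law}
r_N\sim \frac{b}{\ln N}\qquad (N\to\infty).
\end{equation}
Thus doubling the buffers asymptotically doubles the throughput, while doubling
the transmit power or the bandwidth leaves it asymptotically unchanged. The
theorem also gives the exponent of the loss ratio for constant-rate sources
below this threshold.

The following picture explains why the SNR disappears. At a low rate $\rho$, the
batch of data that travels in a given slot crosses most channels intact.
Occasionally a deep fade cuts it at a nearly uniform position, and the
remainder joins the batch of the next slot. The SNR determines how often this
happens, but not the resulting equilibrium, in which batch sizes are nearly
exponential with mean $\rho$. An overflow then has probability about
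$e^{-b/\rho}$, and the rate settles where $Ne^{-b/\rho}\approx 1$.

The difficulty in proving this is that the picture must remain accurate for
events of probability $e^{-b/\rho}$, over $e^{b/\rho}$ hops. We use two tools.
The first couples polynomially many (in $1/\rho$) fading channels to a system
of Poisson processes on the axis of transmitted bits. The second is an output
bound by which a block of channels reduces the burst parameter of its input, in
exchange for a slightly larger rate parameter. It needs to be applied only
$O(\ln\ln N)$ times to cover the network.

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:model} defines
the model. Sec.~\ref{sec:block} estimates the service of a block of channels,
and Sec.~\ref{sec:loss} turns these estimates into loss bounds.
Sec.~\ref{sec:main} proves the throughput law and compares it with the backlog
estimate. Sec.~\ref{sec:concl} concludes.

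\section{Related Work}\label{sec:related}

End-to-end bounds that grow linearly in the number of independent nodes were
obtained with moment generating functions by Fidler \cite{Fidler}, and for
fading channels in \cite{ALB}. Both works assume infinite buffers. With finite
buffers, Dong and Fan \cite{Dong} analyze a single Rayleigh channel at low SNR.
Le and Hossain \cite{Le} approximate the loss in a wireless tandem by
decomposition, and Vellambi, Torabkhani, and Fekri \cite{Vellambi} give bounds
and approximations for lines of erasure channels.

The work closest to our question is that of Mom\v{c}ilovi\'c and Squillante
\cite{MS}. They study a line of bufferless servers with indivisible customers,
where the throughput decays like $N^{-1/2}$. If full nodes block their
predecessors instead of dropping customers, Martin \cite{Martin02} shows that
the throughput stays bounded away from zero under a moment condition. We are not
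aware of an earlier determination of the decay of the throughput, even in order
of magnitude, for a cascade of Rayleigh channels with overflow.

Our methods draw on directed percolation. A tandem of slotted queues is a
first-passage percolation model, which is exactly solvable for exponential
capacities \cite{DMO,Martin09}. The picture of batches given above is
Hammersley's process, or the associated stick process \cite{AD,Sepp}. We use an
extension of Burke's theorem from O'Connell and Yor \cite{OY}, and the
technique of bounding increments between two stationary systems from Cator and
Pimentel \cite{CP}. Confining optimal paths scale by scale, by playing
curvature against concentration, goes back to Newman \cite{Newman}. Rayleigh
channels are not among the solvable cases, and we know their service curve only
up to a relative error that does not decrease with the scale.
Lemmas~\ref{lem:couple} and~\ref{lem:burst} overcome these two obstacles.

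\section{Network Model}\label{sec:model}

\subsection{Traffic and Service with Finite Buffers}

Nodes are numbered $n=1,2,\dots$, and $X_n(t)$ is the capacity of the channel
leaving node $n$ in slot $t$. The source emits $d_0(t)\ge0$ bits in slot $t$,
independently of the channels. With $y=B_n(t-1)+d_{n-1}(t)$, the departures,
backlog, and loss of node $n$ are
\begin{equation}\label{eq:rec}
d_n(t)=\min\{y,X_n(t)\},\quad
B_n(t)=\min\{b,[y-X_n(t)]_+\},\quad
\lambda_n(t)=[y-X_n(t)-b]_+ .
\end{equation}
As in \cite{ALB}, data may cross several nodes in one slot. The limit $b>0$
applies to what is left at the end of the slot.

The three expressions are continuous and nondecreasing in $y$. This gives the
following \emph{monotonicity} for fixed capacities. Increasing the arrivals or
the initial backlogs does not decrease any $d_n(t)$, $B_n(t)$, or
$\lambda_n(t)$. Replacing $b$ by $\infty$ does not decrease any $d_n(t)$ or
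$B_n(t)$.

Suppose that the source is stationary with finite mean $r_0$. Starting the
network empty at time $-s$ and letting $s\to\infty$ yields, by monotonicity, a
stationary solution of Eq.~\eqref{eq:rec} \cite{Loynes}. The \emph{throughput}
$r_n$ is the mean of $d_n(t)$ in this solution, and the mean loss of node $n$
is $r_{n-1}-r_n$. In a network started empty at time $0$, $E[d_n(t)]$ increases
to $r_n$.

\subsection{Service Model of the Channels}

The $X_n(t)$ are independent, with
$\P(X_n(t)>x)=\exp(-\int_0^x h_n)$. We assume that there are constants
$0<c_-\le c_+$ and a nondecreasing finite function $\phi$ such that the hazard
rates satisfy
\begin{equation}\label{eq:H}
c_n\le h_n(x)\le c_n+x\,\phi(x)\quad\text{for all }x\ge0,
\qquad\text{with } c_n\in[c_-,c_+].
\end{equation}
In particular, $\P(X_n(t)>x)\le e^{-c_-x}$, and $\P(X_n(t)>b)$ is bounded away
from zero.

If $X=W\ln(1+\gamma)$ and $\gamma$ has hazard rate $\eta$, then
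$h(x)=W^{-1}e^{x/W}\eta(e^{x/W}-1)$. For Rayleigh fading with average SNR
$\bar\gamma$ we have $\eta\equiv1/\bar\gamma$. For Rician fading with factor
$K\ge0$, the density of $\gamma$ is $ae^{-K-a\gamma}I_0(2\sqrt{Ka\gamma})$ with
$a=(K+1)/\bar\gamma$. It is log-concave, because
$I_0(2\sqrt y)=\prod_i(1+4y/j_i^2)$, where the $j_i$ are the positive zeros of
the Bessel function $J_0$. Hence $\eta$ is nondecreasing. In both cases $h$ is
nondecreasing, positive at zero, and smooth in $x$ and the parameters. So
Eq.~\eqref{eq:H} holds for any sequence of such channels whose parameters
$(W,\bar\gamma,K)$ lie in a compact subset of $(0,\infty)^2\times[0,\infty)$.

\subsection{Blocks with Infinite Buffers}

A \emph{block} is a set of consecutive nodes, which we renumber $1,\dots,k$.
Give it infinite buffers and start it empty. Let $A=D_0$ denote its cumulative
arrivals, $D_n$ the cumulative departures from node $n$, and $D=D_k$. Then
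$D_n(t)=\min\{D_{n-1}(t),D_n(t-1)+X_n(t)\}$, and therefore
\begin{equation}\label{eq:conv}
D(t)=\min_{0\le u\le t}\{A(t-u)+S(t-u,t)\},\qquad
S(\tau,t)=\min_{1\le n_{\tau+1}\le\dots\le n_t\le k}\ \sum_{i=\tau+1}^tX_{n_i}(i).
\end{equation}
Here $e^S$ is the network SNR server of \cite{ALB}, and the service $S$ of a
concatenation of blocks is the $(\min,+)$ convolution of their services. We
call any minimizing $u$ a \emph{lag} at time $t$.

View the sequences in Eq.~\eqref{eq:conv} as staircase paths from $(\tau,1)$ to
$(t,k)$. Cutting a path, or exchanging the tails of two paths that must meet,
shows for $\tau\le\tau'\le t\le t'$ that
\begin{align}
S(\tau,t)&\ge S(\tau,\tau')+S(\tau',t),\label{eq:super}\\
S(\tau,t')-S(\tau,t)&\ge S(\tau',t')-S(\tau',t).\label{eq:cross}
\end{align}

\section{The Service of a Block of Fading Channels}\label{sec:block}

In this section and the next, $\rho$ is a rate that tends to zero, and
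\[
\delta=\rho^{1/100},\qquad T=\lceil e^{2b/\rho}\rceil,\qquad
L_*=\delta^{-26}/\rho .
\]
All constants and error terms depend only on $b$, $c_\pm$, and $\phi$. An event
is \emph{negligible} if its probability $p$ satisfies $\rho\ln p\to-\infty$
uniformly. Its complement then holds \emph{with overwhelming probability}
(w.o.p.). A union of $e^{O(1/\rho)}$ negligible events is negligible.

For a block of $k\le T$ nodes, set
\[
\kappa=c_1+\dots+c_k,\qquad L=\rho\kappa,\qquad U=\lceil 20L\rceil,\qquad
\bar x=200\rho L .
\]
We call $L$ the \emph{length} of the block. The block is \emph{long} if
$L\ge L_*$, and \emph{basic} if $L_*\le L\le3L_*$. Note that $k=O(L/\rho)$, and
that $\rho L\ge\delta^{-26}$ for a long block.

\subsection{Coupling with Poisson Processes}

We describe departures by the counting functions
$\nu_n(x)=\#\{t\ge1:D_n(t)\le x\}$ on the axis of bits. A large departure in a
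single slot corresponds to a long interval on which $\nu_n$ is constant. Given
independent Poisson processes $\Pi_n$ of rates $c_n$ on $(0,\infty)$, define
\begin{align*}
\Lambda_{j,n}(y,x)&=\max_{y=y_{j-1}\le y_j\le\dots\le y_n=x}\
\sum_{i=j}^n\Pi_i(y_{i-1},y_i],\\
\hat\nu_n(x)&=\max_{0\le y\le x}\{\nu_0(y)+\Lambda_{1,n}(y,x)\}.
\end{align*}
Thus $\Lambda_{j,n}(y,x)$ is the largest number of points on a staircase path
from $(y,j)$ to $(x,n)$.

\begin{lemma}\label{lem:couple}
Let a long block have deterministic arrivals with $A(t)\to\infty$, where
$A(t)=\infty$ for all $t\ge1$ is allowed. The processes $D_n$ and $\Pi_n$ can be
constructed jointly with a random variable $R\ge0$, independent of $(\Pi_n)$,
such that $\ln E[\delta^{-R}]=O(\delta^{32}L)$ and
\[
\hat\nu_n(x)\le\nu_n(x)\le\hat\nu_n(x)+R\qquad(1\le n\le k,\ 0\le x\le\bar x).
\]
\end{lemma}

\begin{IEEEproof}
Give each node an independent unit-rate Poisson process on $(0,\infty)^2$. Let
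$s>0$ be the smallest number for which the process of node $n$ has a point
$(D_n(t-1)+s,v)$ with $v\le h_n(s)$, and set
$D_n(t)=\min\{D_{n-1}(t),D_n(t-1)+s\}$. Given the upstream nodes, $D_n(t-1)$ is
a stopping time in the first coordinate. By the strong Markov property, the
$D_n$ have the correct joint law. Put $\xi=\delta^{66}$. Let $\Pi_n$ and
$\Pi_n'$ consist of the first coordinates of the points with $v\le c_n$ and with
$c_n<v\le c_n+\xi\phi(1)$, respectively.

Since $h_n\ge c_n$, every point of $\Pi_n$ is one of the values $D_n(t)$. Also
$\nu_n\ge\nu_{n-1}$. Hence $\nu_n(x)\ge\nu_{n-1}(y)+\Pi_n(y,x]$ for $y\le x$,
and iteration gives the lower bound.

For the upper bound, let $t=\nu_n(x)$. Let $\tau\in[0,t]$ be the last index with
$D_n(\tau)=D_{n-1}(\tau)$, and put $y=D_n(\tau)$. Then $\tau\le\nu_{n-1}(y)$. In
each of the slots $\tau+1,\dots,t$, the process $D_n$ either advances by more
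than $\xi$ or advances to a new point of $\Pi_n\cup\Pi'_n$. Therefore
\[
\nu_n(x)\le\nu_{n-1}(y)+\Pi_n(y,x]+\Pi_n'(y,x]+(x-y)/\xi .
\]
Iteration gives the upper bound with $R=\bar x/\xi+\Lambda'$, where $\Lambda'$
is the quantity $\Lambda_{1,k}(0,\bar x)$ formed from the $\Pi'_n$.

Counting sequences of $j$ points that lie on a common path gives
\[
\P(\Lambda'\ge j)\le\binom{k-1+j}{j}\frac{(\xi\phi(1)\bar x)^j}{j!}.
\]
The binomial coefficient is at most $z^{-j}(1-z)^{-k}$ for any $z\in(0,1)$.
Taking $z=\rho\delta^{32}$ and summing over $j$, we obtain
\[
\ln E[\delta^{-R}]\le\frac{\bar x}{\xi}\ln\frac1\delta
+\frac{\xi\phi(1)\bar x}{\delta z}+2kz=O(\delta^{32}L).
\]
\end{IEEEproof}

\subsection{Stationary Comparison Systems}

For $\alpha>c_+$, let $P^\alpha$ be a Poisson process of rate $\alpha$, and let
$Q_n$ be integer-valued with $\P(Q_n\ge i)=(c_n/\alpha)^i$ for $i\ge0$. These
are independent of each other and of everything in Lemma~\ref{lem:couple}. With
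$q_j=Q_1+\dots+Q_j$, define
\[
H_n^\alpha(x)=\max_{0\le y\le x}\{P^\alpha(0,y]+\Lambda_{1,n}(y,x)\},\qquad
V_n^\alpha(x)=\max_{1\le j\le n}\{q_j+\Lambda_{j,n}(0,x)\},
\]
and $G_n^\alpha=\max\{H_n^\alpha,V_n^\alpha\}$. We couple different values of
$\alpha$ so that $H^\alpha_n$ is nondecreasing and $V^\alpha_n$ is nonincreasing
in $\alpha$. The next lemma collects standard facts, cf.~\cite{OY,CP}.

\begin{lemma}\label{lem:stat}
The process $G_n^\alpha-q_n$ is a Poisson process of rate $\alpha$. The
functions $H_n^\alpha-\Lambda_{1,n}(0,\cdot)$ and
$\Lambda_{1,n}(0,\cdot)-V_n^\alpha$ are nondecreasing. For
$y\le y'\le x\le x'$,
\begin{equation}\label{eq:cross2}
\Lambda_{1,n}(y,x')-\Lambda_{1,n}(y,x)\le\Lambda_{1,n}(y',x')-\Lambda_{1,n}(y',x).
\end{equation}
\end{lemma}

\begin{IEEEproof}
With $G^\alpha_0(x)=P^\alpha(0,x]$, the definitions give
\[
G_n^\alpha(x)=\max\Bigl\{q_n+\Pi_n(0,x],\
\max_{0\le y\le x}\bigl\{G_{n-1}^\alpha(y)+\Pi_n(y,x]\bigr\}\Bigr\}.
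\]
By induction, $G_n^\alpha-G_{n-1}^\alpha$ is a stationary $M/M/1$ queue with
initial length $Q_n$, arrivals $\Pi_n$, and potential services at the jumps of
$G^\alpha_{n-1}$. The process $G_n^\alpha$ jumps at the arrivals and the unused
services. Time reversal preserves the law of the queue, exchanges arrivals with
departures, and keeps the unused services. So these jumps have the law of the
potential services, which proves the first claim.

Paths from $(y,1)$ to $(x',n)$ and from $(y',1)$ to $(x,n)$ must meet.
Exchanging their tails gives Eq.~\eqref{eq:cross2}. In the same way,
\[
\Lambda_{j,n}(0,x')-\Lambda_{j,n}(0,x)\le\Lambda_{1,n}(0,x')-\Lambda_{1,n}(0,x).
\]
The monotonicity claims follow by applying these inequalities to a maximizer for
$H_n^\alpha(x)$ and a maximizer for $V_n^\alpha(x')$, respectively.
\end{IEEEproof}

\subsection{Service Curve and Service Bursts}

We now show that the service of a long block is close to a parabola, whose slope
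equals $\rho$ after $2L$ slots. We also estimate the probability that a burst of
size $b$ occurs by about that time.

\begin{lemma}\label{lem:block}
A long block has the following properties.

\noindent(a) {\sc Service Curve.} W.o.p., for all $0\le\tau\le T$,
\[
S(\tau,\tau+u)=\frac{\rho u^2}{4L}+O(\delta^4\rho L)\quad(0\le u\le U),\qquad
S(\tau,\tau+u)\ge2\rho u\quad(U\le u\le T+1).
\]

\noindent(b) {\sc Upper Bound on Bursts.} If the block is basic,
$1\le\theta\le2$, and $0\le u\le2\theta L$, then
\[
\P\bigl(S(0,u+1)-S(0,u)>b\bigr)\le e^{-(1-o(1))b/(\theta\rho)}.
\]

\noindent(c) {\sc Lower Bound on Bursts.} Let the block be basic and
$\ell=\lceil\delta^2/\rho\rceil+1$. With probability at least
$e^{-(1+o(1))b/\rho}$, there is a $u\ge0$ with $u+\ell\le2(1-2\delta)L$ and
$S(0,u+\ell)-S(0,u)\ge b+2\delta$.
\end{lemma}

\begin{IEEEproof}
Apply Lemma~\ref{lem:couple} with infinite arrivals. Then $D(u)$ is a version of
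the process $S(0,u)$, and $\hat\nu_k(x)=\Lambda_{1,k}(0,x)=:\Lambda(x)$. We drop
the subscript $k$.

\emph{Comparison of increments.} Fix $w\in[\delta^{10}\rho L,\bar x]$. Put
$\alpha_0=\sqrt{\kappa/w}$, $\alpha_\pm=(1\pm\delta^5)\alpha_0$, and
$\mu=\sqrt{\kappa w}\ge\delta^5L$. Note that $1/\alpha_0=O(\rho)$. For each of
these three rates $\alpha$, the variable $G^\alpha(w)$ is the sum of $q_k$ and a
Poisson variable, and its mean is
\[
\alpha w+\sum_{n=1}^k\frac{c_n}{\alpha-c_n}
=\mu\Bigl(\frac\alpha{\alpha_0}+\frac{\alpha_0}\alpha+O(\rho)\Bigr).
\]
By Chernoff bounds for the two summands, a deviation from the mean of more than
$\delta^{10}\mu/10$ has probability
$\exp(-\Omega(\delta^{20}\mu))\le\exp(-\Omega(1/(\delta\rho)))$. The means at
$\alpha_\pm$ exceed the mean at $\alpha_0$ by at least $\delta^{10}\mu/2$.
Hence, w.o.p.,
\begin{equation}\label{eq:order}
G^{\alpha_\pm}(w)>G^{\alpha_0}(w),\qquad
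\Lambda(w)\le G^{\alpha_0}(w)\le(2+\delta^{10})\mu .
\end{equation}
Since $H^{\alpha_-}\le G^{\alpha_0}$ and $V^{\alpha_+}\le G^{\alpha_0}$, it
follows that $G^{\alpha_-}(w)=V^{\alpha_-}(w)$ and
$G^{\alpha_+}(w)=H^{\alpha_+}(w)$. By Lemma~\ref{lem:stat}, $H^\alpha-V^\alpha$
is nondecreasing, so these identities extend to $[0,w]$ and to $[w,\infty)$,
respectively. Using Lemma~\ref{lem:stat} again, we get w.o.p.
\begin{align}
\Lambda(x')-\Lambda(x)&\ge G^{\alpha_-}(x')-G^{\alpha_-}(x)
&&(0\le x\le x'\le w),\label{eq:minus}\\
\Lambda(x')-\Lambda(x)&\le G^{\alpha_+}(x')-G^{\alpha_+}(x)
&&(w\le x\le x').\label{eq:plus}
\end{align}
The right-hand sides are Poisson variables that are independent of $R$.

(a) Take the points $w_i=(i\delta^5)^2\rho L\le\bar x$, for which
$\sqrt{\kappa w_i}=i\delta^5L$. By Eq.~\eqref{eq:minus} with $w=w_i$, the
increment $\Lambda(w_i)-\Lambda(w_{i-1})$ is w.o.p.\ at least a Poisson variable
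with mean $(1-\delta^5)(2-1/i)\delta^5L$. This variable is w.o.p.\ within
$\delta^{10}L$ of its mean. Summing $O(\delta^{-5})$ increments gives
\[
\Lambda(w_i)\ge2\sqrt{\kappa w_i}-O\bigl(\delta^5L\ln(1/\delta)\bigr).
\]
Eq.~\eqref{eq:order} gives a matching upper bound, and $R\le\delta^4L$ w.o.p.\
by Markov's inequality. Since $\nu$ is monotone, w.o.p.
\begin{equation}\label{eq:nu}
\nu(x)=2\sqrt{\kappa x}+O(\delta^4L)\qquad(0\le x\le150\rho L).
\end{equation}
Now $D(u)\le x$ if and only if $\nu(x)\ge u$. This gives the first estimate for
$\tau=0$, and a union bound gives it for all $\tau\le2T+1$. In particular, each
window of $U$ slots in this range has service at least $4\rho U$. The second
estimate follows from Eq.~\eqref{eq:super}, since
$\lfloor u/U\rfloor\ge u/(2U)$.

(b) Take $w=(1+\delta)\theta^2\rho L$, so that
$\alpha_-=(1-o(1))/(\theta\rho)$. By (a), $D(u)+b\le w$ w.o.p. If also
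$D(u+1)-D(u)>b$, then $\nu$ is constant on an interval $[x,x']\subset[0,w]$ with
$x\in\delta\mathbb Z$ and $x'=x+b-\delta$. Lemma~\ref{lem:couple} gives
$\Lambda(x')-\Lambda(x)\le R$. For each such $x$, independence yields
\begin{equation}\label{eq:chern}
\P\bigl(G^{\alpha_-}(x')-G^{\alpha_-}(x)\le R\bigr)
\le e^{-(1-\delta)\alpha_-(b-\delta)}\,E[\delta^{-R}].
\end{equation}
For a basic block, $\ln E[\delta^{-R}]=O(\delta^6/\rho)$, and the number of
choices of $x$ is polynomial in $1/\rho$. Eq.~\eqref{eq:minus} completes the
proof.

(c) Take $w=(1-3\delta)^2\rho L$ and $w'=w+b+2\delta$. The event
$G^{\alpha_+}(w')=G^{\alpha_+}(w)$ has probability $e^{-(1+o(1))b/\rho}$. It is
independent of the event $R\le\ell-1$, whose probability tends to one by
Markov's inequality. Suppose that both occur and that Eqs.~\eqref{eq:plus} and
\eqref{eq:nu} hold, and put $u=\nu(w)$. Then
\[
\nu(w')\le\Lambda(w')+R=\Lambda(w)+R\le u+\ell-1 ,
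\]
so $D(u)\le w$ and $D(u+\ell)>w'$. Finally,
$u+\ell=2(1-3\delta)L+O(\delta^4L)\le2(1-2\delta)L$.
\end{IEEEproof}

\section{Loss Bounds}\label{sec:loss}

\subsection{Output Burstiness}

The error in Lemma~\ref{lem:block}(a) is proportional to $L$. By itself, it
allows a block to reduce the burst parameter of its input only by a power of
$\rho$, which is too little when there are exponentially many nodes. We obtain a
much larger reduction by inserting extra slots into an optimal path at a single
short sub-block. The rest of the path is shifted in time, and for this part we
need only concentration, not the value of the mean.

\begin{lemma}\label{lem:burst}
For a long block, let $m=1$ if $L<\rho^{-100}$, and $m=\lceil L^{1/4}\rceil$
otherwise. W.o.p., the following holds for all $\theta\in[1,3/2]$ and all
arrivals that satisfy
\[
A(t)-A(\tau)\le\theta\rho(t-\tau)+\delta^2\rho L\qquad(0\le\tau\le t\le T).
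\]
Every lag at a time $t\le T$ is at most $2(\theta+2\delta)L$, and
\[
D(t)-D(\tau)\le(\theta+O(\delta))\rho(t-\tau)+3\delta^3\rho L/m
\qquad(0\le\tau\le t\le T).
\]
\end{lemma}

\begin{IEEEproof}
Divide the block into $m$ sub-blocks, with lengths $L_i=L/m+O(\rho)$ and
services $S_i$. All of them are long. We work on the event that
Lemma~\ref{lem:block}(a) holds for the block and for each sub-block, and that
\begin{equation}\label{eq:shift}
|S_i(\tau,\tau+u)-S_i(\tau',\tau'+u)|\le2\rho^{-3}\sqrt u
\end{equation}
for all $i$ and all pairs of windows in $[0,T]$. To see that
Eq.~\eqref{eq:shift} holds w.o.p., truncate the capacities at $\rho^{-2}$.
W.o.p.\ this changes none of the at most $T^2$ capacities involved. Altering all
capacities of one slot changes a truncated service by at most $\rho^{-2}$. By
the bounded differences inequality \cite{McD}, a truncated service over $u$
slots deviates from its mean by more than $\rho^{-3}\sqrt u$ with probability at
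most $2\exp(-2\rho^{-2})$. The mean does not depend on the position of the
window, so a union bound applies.

Let $u$ be a lag at time $t$. For $0\le v\le u$, minimality and the bound on $A$
give
\[
S(t-u,t)-\theta\rho u\le S(t-v,t)-\theta\rho v+\delta^2\rho L .
\]
The choice $v=0$ excludes $u\ge U$, where the left side is at least $\rho u/2$.
For $u\le U$, the left side equals
\[
\frac{\rho(u-2\theta L)^2}{4L}-\theta^2\rho L+O(\delta^4\rho L).
\]
The choice $v=\lceil2\theta L\rceil$ therefore excludes
$u>2\theta L+4\delta L$. This proves the first claim.

Put $\Delta=\lceil\delta^3L/m\rceil$ and suppose that $t+\Delta\le T$. Take an
optimal path for $S(t-u,t)$, and let $u_i$ be the number of slots that it spends
in sub-block $i$. Since $\sum u_i=u$ and $\sum L_i=L$, some $j$ has
$u_j\le2(\theta+2\delta)L_j$. We bound $D(t+\Delta)$ by keeping the starting
time $t-u$, giving $u_j+\Delta$ slots to sub-block $j$, and keeping the other
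$u_i$. The contribution of sub-block $j$ increases by
\[
\frac{\rho(2u_j\Delta+\Delta^2)}{4L_j}+O(\delta^4\rho L_j)
\le(\theta+O(\delta))\rho\Delta .
\]
The contributions of earlier sub-blocks are unchanged. Later sub-blocks exist
only if $L\ge\rho^{-100}$, and their windows are shifted by $\Delta$. By
Eq.~\eqref{eq:shift}, their contributions change by at most
\[
2\rho^{-3}\sum_i\sqrt{u_i}\le2\rho^{-3}\sqrt{mu}=O(\rho^{-3}L^{5/8})
=o(\delta^4\rho L^{3/4})=o(\delta\rho\Delta).
\]
Thus $D(t+\Delta)-D(t)\le(\theta+O(\delta))\rho\Delta$. The second claim follows
by covering $[\tau,t]$ with $\lceil(t-\tau)/\Delta\rceil$ windows of $\Delta$
slots inside $[0,T]$.
\end{IEEEproof}

\subsection{Upper Bound on the Loss}

\begin{lemma}\label{lem:upper}
Let the network with buffers of size $b$ start empty, and let the cumulative
arrivals from the source satisfy
\begin{equation}\label{eq:env}
A(t)-A(\tau)\le\rho(t-\tau)+2\delta\qquad(0\le\tau\le t).
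\end{equation}
Then $E[\lambda_n(t)]\le e^{-(1-o(1))b/\rho}$, uniformly in $n,t\le T$.
\end{lemma}

\begin{IEEEproof}
By conditioning, we may assume that the source is deterministic. Let
$B_n^\infty$ and $d_n^\infty$ refer to the network with infinite buffers. By
monotonicity, $\lambda_n(t)>0$ implies $B_n^\infty(t)>b$. Moreover,
$\lambda_n(t)\le d_{n-1}(t)$, which is at most $X_{n-1}(t)$ for $n\ge2$ and at
most $\rho+2\delta$ for $n=1$. Hence
\[
E[\lambda_n(t)]\le\rho^{-2}\,\P(B_n^\infty(t)>b)+e^{-\Omega(\rho^{-2})}.
\]
The independent events $B_n^\infty(t)>b$ and $X_n(t+1)>b$ together imply
$d_n^\infty(t+1)>b$. It therefore suffices to show that
\begin{equation}\label{eq:goal}
\P(d_n^\infty(t+1)>b)\le e^{-(1-o(1))b/\rho}.
\end{equation}

\emph{Case 1: nodes $1,\dots,n$ form a long block.} We partition them, moving
upstream from node $n$. The first block is the shortest one of length at least
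$L_*$. After a block of length $L$, the next is the shortest one of length at
least $2L$ if $L<\rho^{-100}$, and at least $L^{4/3}$ otherwise. When too few
nodes remain, they form a final block if it is long, and otherwise they are
joined to the block formed last.

Since $n\le T$, there are $O(\ln(1/\rho))$ blocks. The block containing node $n$
is basic. The upstream neighbor of a block of length $L$ has length $L'\le6L$ if
$L<\rho^{-100}$, and $L'\le3L^{4/3}$ otherwise. In both cases
\[
3\delta^3\rho L'/m'\le\delta^2\rho L,
\]
where $m'$ is the value of $m$ for the neighbor. So the output bound of
Lemma~\ref{lem:burst} for one block is an admissible input bound for the next.

Starting from Eq.~\eqref{eq:env} with $\theta=1$, we apply the lemma to each
block in turn. The total increase of $\theta$ is $O(\delta\ln(1/\rho))=o(1)$.
Hence, w.o.p., the block containing node $n$ has a lag $u\le2(1+o(1))L$ at time
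$t$. By Eq.~\eqref{eq:conv},
\[
d_n^\infty(t+1)\le S(t-u,t+1)-S(t-u,t).
\]
Lemma~\ref{lem:block}(b) and a union bound over the polynomially many values of
$u$ prove Eq.~\eqref{eq:goal}.

\emph{Case 2: nodes $1,\dots,n$ do not form a long block.} Extend them
downstream to a basic block, to which $L$, $U$, $\bar x$, and $R$ now refer.
Adding nodes can only reduce the service. So by Lemma~\ref{lem:block}(a) and
comparison with $u=0$, w.o.p.\ the lags of the first $n$ nodes at times $t$ and
$t+1$ are less than $U$. On this event, $d_n^\infty(t+1)$ is unchanged if the
network is started empty at time $[t-U]_+$. We may thus assume that $t\le U$. We
may also let the source continue at rate $\rho$ after slot $t+1$.

Apply Lemma~\ref{lem:couple}, noting that $A(t+1)\le\bar x$. As in the proof of
Lemma~\ref{lem:block}(b), it suffices to bound the probability of
\[
\mathcal E=\{\hat\nu_n(x')-\hat\nu_n(x)\le R\}
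\]
for fixed $x\ge0$ and $x'=x+b-\delta\le\bar x$. Set $\alpha=(1-\delta)/\rho$.
Let $\mathcal G$ be the event that $P^\alpha(y,y']\le(y'-y+\delta)/\rho$ for all
$0\le y\le y'\le\bar x$. It is independent of $\mathcal E$. Rounding $y$ and
$y'$ to multiples of $\rho$ and using a Chernoff bound with parameter $\delta$
gives $1-\P(\mathcal G)=O(L^2e^{-\delta^2/\rho})=o(1)$.

Eq.~\eqref{eq:env} implies $\nu_0(y')-\nu_0(y)\ge(y'-y-2\delta)/\rho-1$. So on
$\mathcal G$, the increments of $P^\alpha$ in $[0,\bar x]$ exceed those of
$\nu_0$ by at most $4\delta/\rho$. Let $y$ be a maximizer for $\hat\nu_n(x)$ and
$y'$ a maximizer for $H_n^\alpha(x')$. If $y'\le y$, then Eq.~\eqref{eq:cross2}
shows that $H_n^\alpha(x')-H_n^\alpha(x)\le\hat\nu_n(x')-\hat\nu_n(x)$. If
$y'>y$, we insert $y$ into the definition of $H_n^\alpha(x)$ and $y'$ into that
of $\hat\nu_n(x')$. In either case we get, on $\mathcal G$,
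\[
H_n^\alpha(x')-H_n^\alpha(x)\le\hat\nu_n(x')-\hat\nu_n(x)+4\delta/\rho .
\]
The same bound holds for the increment of $G_n^\alpha$, because
$H_n^\alpha-G_n^\alpha=\min\{0,H_n^\alpha-V_n^\alpha\}$ is nondecreasing.
Arguing as in Eq.~\eqref{eq:chern}, we conclude that
\[
\P(\mathcal E)\P(\mathcal G)\le
e^{-(1-\delta)\alpha(b-\delta)}\,\delta^{-4\delta/\rho}\,E[\delta^{-R}]
=e^{-(1-o(1))b/\rho}.
\]
\end{IEEEproof}

\subsection{Lower Bound on the Loss}

The matching bound uses no information on the incoming traffic beyond its
stationarity, its mean, and the fact that it has crossed one channel.

\begin{lemma}\label{lem:lower}
Consider any stationary source with finite mean. If $j\ge1$ and
$r_j\ge(1+\delta)\rho$, then
\[
r_j-r_{j+\lceil\rho^{-3}\rceil}\ge e^{-(1+o(1))b/\rho}.
\]
\end{lemma}

\begin{IEEEproof}
Choose a basic block of nodes $j+1,\dots,j+k$, and note that $k+1\le\rho^{-3}$.
Let $A(t)=d_j(1)+\dots+d_j(t)$ be its input in the stationary network. Put
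$t_1=\lfloor2(1-\delta)L\rfloor$ and $\tau_0=\lceil\delta L\rceil$. We construct
an overflow from conditions on the input, on the block, and on the next node.

\emph{The input.} Let $Z_i=\min_{0\le t\le i}\{A(t)-\rho t\}$, and let $Z_i'$ be
the same quantity for the input shifted by one slot. We follow the usual proof
of the maximal ergodic inequality. From $Z_i=\min\{0,d_j(1)-\rho+Z'_{i-1}\}$ we
get
\[
d_j(1)-\rho+Z_{i-1}'\le Z_i+d_j(1)\mathbf 1\{Z_i=0\}.
\]
Since $E[Z_i]\le E[Z_{i-1}']$, it follows that
$\delta\rho\le E[d_j(1)\mathbf 1\{Z_i=0\}]$. As $d_j(1)\le X_j(1)$, the
Cauchy--Schwarz inequality gives $\P(Z_i=0)\ge(c_-\delta\rho)^2/2$. With at
least this probability, $A(t)\ge\rho t$ for all $t\le t_1$.

\emph{The block.} Its capacities are independent of $A$. Apply
Lemma~\ref{lem:block}(c) starting at time $\tau_0$. With probability at least
$e^{-(1+o(1))b/\rho}$, the estimates of Lemma~\ref{lem:block}(a) hold and there
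are times $\tau_0\le t<t'=t+\ell\le t_1$ with
$S(\tau_0,t')-S(\tau_0,t)\ge b+2\delta$. Take the first such $t$. For
$\tau_0<\tau\le t'$ we then have
\[
A(\tau)+S(\tau,t')-S(0,t')\ge\rho\tau\Bigl(1-\frac{t'}{2L}\Bigr)-O(\delta^4\rho L)
\ge\delta^2\rho L-O(\delta^4\rho L)>0 .
\]
Start the block empty at time $0$, with infinite buffers. By the last
inequality, $D(t')=A(\tau)+S(\tau,t')$ for some $\tau\le\tau_0$.
Eq.~\eqref{eq:cross} gives
\[
D(t')-D(t)\ge S(\tau,t')-S(\tau,t)\ge b+2\delta .
\]

\emph{The next node.} Given the input and the block, the capacities of node
$j+k+1$ in slots $t+1,\dots,t'$ are all at most $\delta/\ell$ with probability
at least $(1-e^{-c_-\delta/\ell})^\ell=e^{-o(1/\rho)}$.

Suppose that all three conditions hold. Give these $k+1$ nodes buffers of size
$b$, still starting empty. Let $D^b$ be the output of the block, and $\lambda$
its total loss up to time $t'$. Monotonicity and conservation of traffic give
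$D^b(t)\le D(t)$ and $D^b(t')\ge D(t')-\lambda$. So the next node receives at
least $b+2\delta-\lambda$ bits during $(t,t']$. It forwards at most $\delta$ bits
and stores at most $b$. Together, the $k+1$ nodes lose at least $\delta$ bits by
time $t_1$.

By monotonicity, they lose at least as much in the stationary network. Taking
expectations gives $t_1(r_j-r_{j+k+1})\ge\delta e^{-(1+o(1))b/\rho}$. The claim
follows, since $t_1$ is polynomial in $1/\rho$ and $r_n$ is nonincreasing in
$n$.
\end{IEEEproof}

\section{Throughput of Rayleigh and Rician Channels}\label{sec:main}

\subsection{The Throughput Law}

\begin{theorem}\label{thm:main}
Fix $b>0$. Let the capacities be independent across nodes and slots and satisfy
Eq.~\eqref{eq:H}. This includes Rayleigh and Rician channels with parameters in
a compact range. As $N\to\infty$, the network of Eq.~\eqref{eq:rec} has the
following properties.

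\noindent$\bullet$ {\sc Converse:} $r_N\le(1+o(1))\,b/\ln N$, uniformly over
all stationary sources with finite mean.

\noindent$\bullet$ {\sc Throughput:} Every fixed stationary ergodic source with
$0<r_0<\infty$ has
\[
r_N=(1+o(1))\,\frac b{\ln N}.
\]

\noindent$\bullet$ {\sc Loss Ratio:} For fixed $\beta>0$, a source with constant
rate $\rho=\beta b/\ln N$ has
\[
\frac{\rho-r_N}{\rho}=
\begin{cases}
N^{1-1/\beta+o(1)}, & \beta<1,\\
1-1/\beta+o(1), & \beta\ge1 .
\end{cases}
\]
\end{theorem}

\begin{IEEEproof}
For $\beta>0$, put $\rho=\beta b/\ln N$, so that $e^{-b/\rho}=N^{-1/\beta}$.
Suppose that $r_N\ge(1+\delta)\rho$. Then Lemma~\ref{lem:lower} applies to
$N^{1-o(1)}$ disjoint groups of $\lceil\rho^{-3}\rceil$ nodes, and summation
gives
\begin{equation}\label{eq:sum}
r_1-r_N\ge N^{1-1/\beta-o(1)} .
\end{equation}
For $\beta>1$ and large $N$, this contradicts $r_1\le1/c_-$. The converse
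follows.

Now let $\beta<1$, so that $N\le T$ and $T\ge N^{2/\beta}$. Suppose that a
stationary source dominates, slot by slot, a source $A'$ that is independent of
the channels and satisfies Eq.~\eqref{eq:env}. The network stores at most $Nb$
bits. Monotonicity and Lemma~\ref{lem:upper} give
\begin{equation}\label{eq:ach}
r_N\ge\frac{E[A'(T)]}T-Ne^{-(1-o(1))b/\rho}-\frac{Nb}T
\ge\frac{E[A'(T)]}T-N^{1-1/\beta+o(1)} .
\end{equation}

For a fixed ergodic source, divide time into windows of
$w=\lfloor\delta/\rho\rfloor$ slots. Let $A'$ keep the first $\rho w$ bits that
arrive in each window, or all of them if there are fewer. An interval of $s$
slots meets at most $s/w+2$ windows, so Eq.~\eqref{eq:env} holds. Since
$w\to\infty$ and $\rho\to0$, the ergodic theorem shows that a window contains at
least $\rho w$ bits with probability tending to one. Hence
$E[A'(T)]/T=(1-o(1))\rho$. Letting $\beta\uparrow1$ in Eq.~\eqref{eq:ach} and
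using the converse proves the second claim.

For the source with constant rate $\rho$ and $\beta<1$, Eq.~\eqref{eq:ach} gives
$\rho-r_N\le N^{1-1/\beta+o(1)}$. In particular, $r_N\sim\rho$. So
Eq.~\eqref{eq:sum} applies with any $\beta'<\beta$ in place of $\beta$, and
yields the matching lower bound on $\rho-r_N\ge r_1-r_N$. Dividing by
$\rho=N^{-o(1)}$ does not change the exponent. For $\beta\ge1$, monotonicity in
the source rate and the converse give $r_N\sim b/\ln N$, which is the remaining
claim.
\end{IEEEproof}

\subsection{Comparison with Backlog Estimates}

Consider a source with constant rate $\rho\le b$ and $N$ nodes with infinite
buffers. Let $u=\lceil2b/\rho\rceil$, and assume that $u\le N$ and $t\ge u$. By
Eq.~\eqref{eq:conv}, $B_{\rm net}(t)\ge2b-S(t-u,t)$. Form $u$ consecutive groups
of $\lfloor N/u\rfloor$ nodes. In the $i$-th slot of the window, select the
smallest capacity in the $i$-th group. This is an admissible path, so
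$E[S(t-u,t)]\le u/(c_-\lfloor N/u\rfloor)$. Markov's inequality gives
\[
\P(B_{\rm net}(t)\le b)=O\bigl(1/(\rho^2N)\bigr).
\]
Thus $\P(B_{\rm net}>b)\to1$ whenever $\rho\sqrt N\to\infty$. Even if it is
evaluated exactly, the end-to-end estimate can certify small losses only at
rates $O(N^{-1/2})$. By Theorem~\ref{thm:main}, the actual loss ratio vanishes
at the rate $\beta b/\ln N$ for every $\beta<1$.

Treating every node as if it were the first errs in the other direction. Take
$s=\ln(1/\rho)/(2\rho)$. Eq.~\eqref{eq:H} gives $E[e^{-sX_1}]=O(1/s)$, so
$V=e^{s\rho}E[e^{-sX_1}]\le1/2$ for small $\rho$. The single-node bound of
\cite{ALB}, namely $\P(B_1^\infty>b)\le e^{-sb}/(1-V)$, is then at most
$2\rho^{\,b/(2\rho)}$. At $\rho=\beta b/\ln N$, this is $o(1/N)$ for every
$\beta$. A node-by-node estimate with the original source would therefore
predict no overflow at rates where a fraction $1-1/\beta$ of the traffic is
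lost. These losses are caused by bursts that the cascade itself creates.

\section{Conclusion}\label{sec:concl}

We have shown that a long cascade of independent Rayleigh or Rician channels,
whose nodes drop what they cannot store, delivers $(1+o(1))\,b/\ln N$ bits per
slot. Within a compact range of channel parameters, the buffer size alone
determines the leading term. We also found the exponent of the loss ratio for
constant-rate sources below this threshold.

The result is asymptotic. It describes the regime where $b/\ln N$ is small
compared with typical channel capacities, and our error terms decay too slowly
to give numerical predictions for short paths. The proof uses fluid traffic,
independence over time, and a capacity density that is positive and finite at
zero. It does not cover time-correlated fading, channels with a positive outage
probability, or Nakagami-$m$ fading with $m\ne1$. Finding the throughput law in
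these cases remains open.

\end{document}
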